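\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\F{\mathbb{F}}
\def\X{\mathbb{X}}
\def\bP{\mathbf{P}}
\def\bE{\mathbf{E}}
\def\Ac{\mathcal{A}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Ic{\mathcal{I}}
\def\Jc{\mathcal{J}}
\def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}}
\def\Mc{\mathcal{M}}
\def\Pc{\mathcal{P}}
\def\Rc{\mathcal{R}}
\def\Sc{\mathcal{S}}
\def\Tc{\mathcal{T}}
\def\dd{\mathsf{d}}
\def\DD{\mathsf{D}}
\def\FP{\mathrm{FP}}
\def\reg{\mathrm{reg}}
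\def\eps{\varepsilon}
\def\x{\times}
\def\1{\mathbf{1}}

\title{Mean Field Games with Branching:\\ Existence, Limit Theory and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mean field game with branching, agents die and leave offspring, and each of them minimizes the cost of its own life. Claisse, Ren and Tan proved that a relaxed solution exists. They left open its uniqueness and the convergence of the finite population games. We work, as they do, with bounded continuous coefficients and a compact action space. We first extend their existence theorem to controlled offspring laws with no moment beyond the first. Our main result applies when the dynamics are Lipschitz in the state and the measure and the number of offspring is uniformly integrable. The limits in law of approximate open-loop Nash equilibria are then exactly the weak solutions of the mean field game, and the nonrandom limits are exactly the relaxed solutions. The volatility may be controlled and degenerate. Finally, we consider agents who interact only through separated costs satisfying the strict Lasry--Lions condition. The equilibrium flow is unique if the birth rate depends on time only, whereas every nonconstant bounded Lipschitz function of the state is the birth rate of such a game with two equilibrium flows.
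\end{abstract}

\section{Introduction}

Mean field games (MFG) were proposed by Lasry and Lions~\cite{LL} and by Huang, Malham\'e and Caines~\cite{HMC} as a description of Nash equilibria among many small, interchangeable agents. Three questions arise for any such model: whether a solution exists, whether the solutions are the limits of the equilibria of finite games, and whether there is only one.

For a population of constant size, probabilistic methods answer the first two questions in great generality. Lacker~\cite{La15} proved existence by means of the relaxed controls of El Karoui \emph{et al.}~\cite{ENJ}. Convergence of open-loop equilibria was established by Lacker~\cite{La16} and Fischer~\cite{Fi}. In~\cite{La16} the limits are characterized as weak solutions, whose flow of measures may be random. Djete~\cite{Dj} obtained a similar characterization for games of controls with nondegenerate volatility, in terms of controlled Fokker--Planck equations.

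Less is known when the population varies. Games that agents can leave are studied by Campi and Fischer~\cite{CF}, Bouveret \emph{et al.}~\cite{BDT} and Dumitrescu \emph{et al.}~\cite{DLT}. Births were introduced by Claisse, Ren and Tan~\cite{CRT}. In their game, $n$ initial agents start a branching diffusion. Each member $k$ of the living population $K_t$ moves according to
\begin{equation}\label{eq:sde}
 dX^k_t=b(t,X^k_t,\mu^n_t,\alpha^k_t)\,dt+\sigma(t,X^k_t,\mu^n_t,\alpha^k_t)\,dB^k_t,
 \qquad \mu^n_t:=\frac1n\sum_{k\in K_t}\delta_{X^k_t}.
\end{equation}
It dies at rate $\gamma$, leaves $\ell$ children with probability $p_\ell$, and pays only for its own life. Their main result~\cite[Theorem 4.13]{CRT} gives a relaxed solution of the limiting MFG when the offspring law is uncontrolled and continuous, with bounded second moment. They construct approximate Nash equilibria for a particular model with quadratic cost, and note that this model has a unique solution under monotonicity if $\gamma$ and $(p_\ell)$ are constant. Uniqueness in general and convergence of equilibria are posed as open problems in~\cite[Remark 4.18]{CRT}. Later work on branching with mean field interaction concerns uncontrolled particles~\cite{FM,CKT,CaRT} or a single controller~\cite{Oc,CKLT}. To our knowledge, both problems have remained open.

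We keep the framework of~\cite[Section 4]{CRT}: the action space is compact, the data are bounded and continuous, and $b,\sigma$ are Lipschitz in $x$. We call $\beta:=\gamma\sum_\ell \ell p_\ell$ the birth rate and prove the following.
\begin{itemize}
\item[1.] \emph{Existence} (Theorem~\ref{thm:exist}). A relaxed solution exists even if the offspring law is controlled. The only condition on this law is that $\beta$ be bounded and continuous.
\item[2.] \emph{Limit theory} (Theorem~\ref{thm:limit}). Let the dynamics be Lipschitz in $(x,\mu)$ and the number of offspring uniformly integrable. Then the limits in law of approximate open-loop Nash equilibria are exactly the weak solutions defined in Section~\ref{sec:weak}. The nonrandom limits are exactly the occupation measures of the relaxed solutions of~\cite{CRT}.
\item[3.] \emph{Uniqueness} (Theorems~\ref{thm:unique} and~\ref{thm:nonunique}). Let the interaction occur only through separated costs satisfying the strict Lasry--Lions condition. If $\beta$ depends on time only, the equilibrium flow is unique, even with a controlled, state-dependent death rate. For every nonconstant bounded Lipschitz $\beta(x)$ and every horizon, some such game has two equilibrium flows.
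\end{itemize}

The obstacle identified in~\cite{CRT} is that two controlled trees cannot be compared agent by agent, since a given agent is not born at the same time and place in both. We therefore never compare two trees. We freeze the \emph{measure of births} together with the flow $\mu$, and compare the population with sterile populations whose members enter according to this frozen measure. The optimality conditions of all the agents then add up to one linear program. This matches the finite game: a unilateral deviation does not change the birth of the agent who deviates, so the deviating lives of all the agents form precisely such a sterile population.

Several ingredients have precedents. Linear programs over occupation measures are used in~\cite{KS,BDT,DLT}. Weak solutions and the averaging of deviations over the agents come from~\cite{La16}, and optimization over adapted solutions of a Fokker--Planck equation is used in~\cite{Dj}. Mollifying that equation is the usual route to superposition principles~\cite{Fig}, and it serves for particle approximations in~\cite{Dj2}. We combine it with a time discretization whose error is controlled in total variation, so that births, deaths and degenerate volatility are handled together. Our coupling of two populations is related to the one in~\cite{CKT}. We do not treat closed-loop equilibria or rates of convergence.

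Section~\ref{sec:form} defines the finite game and the two notions of solution. Sections~\ref{sec:exist}, \ref{sec:limit} and~\ref{sec:unique} deal with existence, limit theory and uniqueness. The appendix proves the discretization lemma used in Sections~\ref{sec:exist} and~\ref{sec:limit}.

\paragraph{Notations.}
(i) For a Polish space $S$, $\Mc(S)$ and $\Pc(S)$ are the spaces of finite measures and of probability measures. We write $|\mu|$ for the total mass, $\|\cdot\|_{TV}$ for the total variation norm and $\Rightarrow$ for convergence in law. The weak topology is metrized by $\dd(\mu,\mu'):=\sup\{\langle\mu-\mu',\varphi\rangle;\ |\varphi|\le1,\ \mathrm{Lip}(\varphi)\le 1\}$.

\noindent (ii) The set of labels is $\K:=\bigcup_{r\ge1}\{1,2,\dots\}^r$, and $ki$ is the $i$th child of $k$. The labels whose first digit is at most $n$ form the set $\K_n$.

\noindent (iii) We fix $T>0$, $m_0\in\Pc(\R^d)$, a compact metric space $A$ and a point $a_0\in A$.

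\noindent (iv) Let $\X$ be the set of pairs $(\mu,q)$, where $\mu:[0,T]\to\Mc(\R^d)$ is c\`adl\`ag and $q\in\Mc([0,T]\x\R^d\x A)$ satisfies $q(dt,dx,A)=\mu_t(dx)\,dt$. It is Polish for the product of the Skorokhod and weak topologies. We denote its elements by $q,\tilde q,q^n$ and their flows by $\mu,\tilde\mu,\mu^n$. Those with a continuous flow form the set $\X_c$. Convergence to a point of $\X_c$ is the same as convergence for
\[
 \DD(q,\tilde q):=\sup_{t\le T}\dd(\mu_t,\tilde\mu_t)+\dd(q,\tilde q).
\]
If $\phi(t,x,\mu,a)$ is bounded, Borel, and continuous in $(x,\mu,a)$, then
\begin{equation}\label{eq:cont}
 (q,\tilde q)\mapsto\int\phi(t,x,\mu_t,a)\,\tilde q(dt,dx,da)\quad\text{is continuous at each point of }\X_c\x\X_c .
\end{equation}
Indeed, along a convergent sequence the flows stay in a compact subset of $\Mc(\R^d)$, and for any compact set $S$ of triples $(x,\mu,a)$, $\phi$ is a limit of continuous functions in $L^1([0,T];C(S))$.

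\section{Formulation of the Problem}\label{sec:form}

\subsection{The Finite Population Game}\label{sec:game}

The drift $b$, the volatility $\sigma$, the death rate $\gamma\ge0$, the offspring law $(p_\ell)_{\ell\ge0}$ and the running cost $f$ are Borel functions of $(t,x,\mu,a)\in[0,T]\x\R^d\x\Mc(\R^d)\x A$. The terminal cost $g$ is a function of $(x,\mu)$. We set
\[
 \gamma_i:=\gamma\sum_{\ell\ge i}p_\ell,\qquad \beta:=\sum_{i\ge1}\gamma_i=\gamma\sum_{\ell}\ell p_\ell,\qquad
 F:=\big(b,\sigma,(\gamma_i)_{i\ge0}\big),
\]
as well as $\bar\gamma:=\sup\gamma$ and $\bar\beta:=\sup\beta$. Thus $\gamma_0=\gamma$, and $\gamma_i$ is the rate at which an $i$th child appears. The first assumption below holds throughout the paper. The second is needed only for the finite game.

\begin{Assumption}\label{ass:E}
The functions $b,\sigma,\gamma,\beta,f,g$ are bounded, and continuous in $(x,\mu,a)$. The functions $b,\sigma$ are Lipschitz in $x$, uniformly in the other variables.
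\end{Assumption}

\begin{Assumption}\label{ass:L}
The map $F$, with values in $\R^d\x\R^{d\x d}\x\ell^1$, is continuous in $a$, and Lipschitz in $(x,\mu)$ uniformly in $(t,a)$. Moreover $\tau_R:=\sup\sum_{i>R}\gamma_i\to0$ as $R\to\infty$.
\end{Assumption}

The condition on $\tau_R$ holds if the offspring laws are uniformly integrable, for instance if their second moments are bounded.

Let $(\Omega,\Fc,\F,\P)$ carry independent $\F$-Brownian motions $B^k$ and $\F$-Poisson measures $Q^k$ on $[0,T]\x\R_+$ with intensity $dt\,dz$, for $k\in\K$, and i.i.d.\ $\Fc_0$-measurable variables $(X^i_0)_{i\ge1}$ with law $m_0$. A strategy is an $A$-valued predictable process. Given a profile of strategies $\bar\alpha=(\alpha^k)_{k\in\K_n}$, the agents $1,\dots,n$ start at time $0$ from $X_0^1,\dots,X^n_0$. From its birth time $S_k$ on, agent $k$ follows~\eqref{eq:sde}. It dies at the first time $t>S_k$ at which $Q^k$ has an atom $(t,z)$ with $z<\gamma_0(t,X^k_t,\mu^n_{t-},\alpha^k_t)$. The child $ki$ is then born at $X^k_t$ if and only if $z<\gamma_i(t,X^k_t,\mu^n_{t-},\alpha^k_t)$.\footnote{In~\cite{CRT} the interval $[0,\gamma)$ is divided in the opposite order. The number of children has conditional law $(p_\ell)$ under both conventions. The present one is better suited to coupling.} We put $S_k=\infty$ if $k$ is never born.

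Under Assumption~\ref{ass:L} this defines a unique process. Between two deaths one solves a Lipschitz SDE, and Gr\"onwall's lemma bounds the expected number of agents ever alive by $ne^{\bar\beta T}$. The cost and the regret of agent $k$ are
\begin{align*}
 J^n_k(\bar\alpha)&:=\E\Big[\int_0^T\1_{k\in K_t}\,f(t,X^k_t,\mu^n_t,\alpha^k_t)\,dt+\1_{k\in K_T}\,g(X^k_T,\mu^n_T)\Big],\\
 \reg^n_k(\bar\alpha)&:=J^n_k(\bar\alpha)-\inf_{\alpha}J^n_k(\alpha,\bar\alpha^{-k}),
\end{align*}
where $(\alpha,\bar\alpha^{-k})$ is the profile with $\alpha^k$ replaced by $\alpha$. The profile is an \emph{$\eps$-Nash equilibrium} if $\reg^n_k(\bar\alpha)\le\eps$ for all $k\in\K_n$. Its \emph{empirical occupation measure} is the random element of $\X$ with flow $\mu^n$ given by
\begin{equation}\label{eq:qn}
 q^n(dt,dx,da):=\frac1n\sum_{k\in K_t}\delta_{(X^k_t,\alpha^k_t)}(dx,da)\,dt .
\end{equation}

\subsection{Relaxed Solutions}

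We recall the notion of solution of~\cite{CRT}. Fix a flow $\mu$ and let $\Lc\varphi:=b\cdot D\varphi+\frac12\mathrm{tr}(\sigma\sigma^*D^2\varphi)$. A relaxed control is a measure $\Lambda(dt,da)=\Lambda_t(da)\,dt$ with $\Lambda_t\in\Pc(A)$. The set $\Rc(s,x,\mu)$ of \emph{rules} consists of the laws $P$ of a relaxed control $\Lambda$ and a continuous path $X$ such that $X=x$ on $[0,s]$ and
\[
 \varphi(X_t)-\int_s^t\!\!\int_A\Lc\varphi(r,X_r,\mu_r,a)\,\Lambda(dr,da),\qquad t\in[s,T],
\]
is a martingale in the canonical filtration for all $\varphi\in C_b^2(\R^d)$. With the survival probability $\Gamma_{s,t}:=\exp(-\int_s^t\!\int_A\gamma(r,X_r,\mu_r,a)\,\Lambda(dr,da))$, the cost and the value are
\[
 J(s,\mu,P):=\E^P\Big[\int_s^T\!\!\!\int_A\Gamma_{s,t}\,f(t,X_t,\mu_t,a)\,\Lambda(dt,da)+\Gamma_{s,T}\,g(X_T,\mu_T)\Big],
\]
and $v(s,x,\mu):=\inf_{P\in\Rc(s,x,\mu)}J(s,\mu,P)$. Remark~\ref{rem:value} checks that $v$ is the value function of~\cite{CRT}.

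Next, $\Tc(\mu)$ is the set of laws of a family of relaxed controls $(\Lambda^k)_{k\in\K}$ and a c\`adl\`ag process $Z_t=\sum_{k\in K_t}\delta_{(k,X^k_t)}$ with the following properties. The set $K_t$ is finite and contains no ancestor of any of its members. At time $0$ there is a single agent, with label $1$ and position of law $m_0$. Finally, for $\Phi\in C^2_b(\R)$, a bounded family $(\varphi^k)$ in $C_b^2(\R^d)$ and $Y_t:=\sum_{k\in K_t}\varphi^k(X^k_t)$, the process
\begin{multline}\label{eq:tree}
 \Phi(Y_t)-\int_0^t\sum_{k\in K_r}\int_A\Big\{\Phi'(Y_r)\Lc\varphi^k+\tfrac12\Phi''(Y_r)|D\varphi^k\sigma|^2\\
 +\gamma\sum_\ell p_\ell\Big[\Phi\Big(Y_r-\varphi^k+\sum_{i=1}^\ell\varphi^{ki}\Big)-\Phi(Y_r)\Big]\Big\}\,\Lambda^k(dr,da)
\end{multline}
is a martingale, all functions being evaluated at $(r,X^k_r,\mu_r,a)$.

\begin{Definition}\label{def:relaxed}
A \emph{relaxed solution} is a law in $\Tc(\mu)$ under which $\mu_t=\E[\sum_{k\in K_t}\delta_{X^k_t}]$ for all $t$, and for all $k$,
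\begin{equation}\label{eq:optk}
 \E\Big[\int\1_{k\in K_t}f(t,X^k_t,\mu_t,a)\,\Lambda^k(dt,da)+\1_{k\in K_T}\,g(X^k_T,\mu_T)\Big]=\E\big[\1_{S_k<\infty}\,v(S_k,X^k_{S_k},\mu)\big].
\end{equation}
Its \emph{occupation measure} is $q:=\E[\sum_{k\in K_t}\delta_{X^k_t}(dx)\Lambda^k(dt,da)]$, with flow $\mu$.
\end{Definition}

\subsection{Weak Solutions}\label{sec:weak}

To $q\in\X_c$ we associate its measure of births and its measure of arrivals,
\[
 \nu^q(dt,dx):=\int_A\beta(t,x,\mu_t,a)\,q(dt,dx,da),\qquad \bar\nu^q:=\delta_0\otimes m_0+\nu^q .
\]
Let $\Sc(q)$ be the set of all $\tilde q\in\X_c$ such that, for $t\le T$ and $\varphi\in C^2_b(\R^d)$,
\begin{equation}\label{eq:S}
 \langle\tilde\mu_t,\varphi\rangle=\int_{s\le t}\varphi(x)\,\bar\nu^q(ds,dx)+\int_{s\le t}(\Lc\varphi-\gamma\varphi)(s,x,\mu_s,a)\,\tilde q(ds,dx,da).
\end{equation}
Such a $\tilde q$ describes agents who arrive as in $q$, live in the environment $\mu$ and leave no children. Their total cost is
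\[
 \Jc(q,\tilde q):=\int f(t,x,\mu_t,a)\,\tilde q(dt,dx,da)+\langle\tilde\mu_T,g(\cdot,\mu_T)\rangle .
\]
The relation $q\in\Sc(q)$ is the nonlinear Fokker--Planck equation of the branching population. Let $\Gc_t$ be the $\sigma$-field on $\X$ generated by the restriction $q|_{[0,t]}$ of the measure $q$ to $[0,t]\x\R^d\x A$.

\begin{Definition}\label{def:weak}
Let $\bP\in\Pc(\X_c)$. A \emph{competitor} is a Borel map $\Psi:\X_c\to\X_c$ such that $\Psi(q)\in\Sc(q)$, $\bP$-a.s., and $\Psi(q)|_{[0,t]}$ is $\Gc_t$-measurable up to $\bP$-null sets for each $t$. We call $\bP$ a \emph{weak solution} if $q\in\Sc(q)$, $\bP$-a.s., and for every competitor $\Psi$,
\[
 \bE\big[\Jc(q,q)\big]\le\bE\big[\Jc(q,\Psi(q))\big].
\]
\end{Definition}

\section{Existence of Solutions}\label{sec:exist}

This section uses Assumption~\ref{ass:E} only. Section~\ref{sec:fp} shows how to realize a solution of a Fokker--Planck equation by particles. Section~\ref{sec:proofexist} deduces the following theorem, which contains~\cite[Theorem 4.13]{CRT}.

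\begin{Theorem}\label{thm:exist}
Under Assumption~\ref{ass:E}, a relaxed solution exists. Moreover, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $q$ is the occupation measure of a relaxed solution;
\item[\rm(b)] $\delta_q$ is a weak solution;
\item[\rm(c)] $q\in\Sc(q)$ and $\Jc(q,q)=\int v(s,x,\mu)\,\bar\nu^q(ds,dx)$.
\end{itemize}
\end{Theorem}

\subsection{Analysis of the Fokker--Planck Equation}\label{sec:fp}

Let $F^0:=(b,\sigma,(\gamma,0,0,\dots))$ be the coefficients of a sterile agent. Let $\Theta$ be the closure of the set formed by $0$, the range of $F^0$ and, when Assumption~\ref{ass:L} holds, the range of $F$. It is a compact subset of $\R^d\x\R^{d\x d}\x\ell^1$, which carries the sum of the three norms. For $\theta=(b^\theta,\sigma^\theta,(\gamma^\theta_i))\in\Theta$, put $\beta^\theta:=\sum_{i\ge1}\gamma_i^\theta$ and
\begin{align*}
 \Ac^\theta\varphi&:=b^\theta\cdot D\varphi+\tfrac12\mathrm{tr}\big(\sigma^\theta(\sigma^\theta)^*D^2\varphi\big)+(\beta^\theta-\gamma_0^\theta)\varphi,\\
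 P^\theta_r\varphi(y)&:=e^{(\beta^\theta-\gamma_0^\theta)r}\,\E\big[\varphi(y+b^\theta r+\sigma^\theta W_r)\big],
\end{align*}
where $W$ is a Brownian motion. Thus $P^\theta$ is the semigroup of $\Ac^\theta$.

Let $G:[0,T]\x\R^d\x A\to\Theta$ be Borel, and continuous in $(x,a)$. Let $\nu=\nu_t(dx)\,dt$ with $\sup_t|\nu_t|<\infty$, and $\bar\nu:=\delta_0\otimes m_0+\nu$. We denote by $\FP(G,\nu)$ the set of $\tilde q\in\X_c$ such that, for $t\le T$ and $\varphi\in C^2_b(\R^d)$,
\begin{equation}\label{eq:FP}
 \langle\tilde\mu_t,\varphi\rangle=\int_{s\le t}\varphi(x)\,\bar\nu(ds,dx)+\int_{s\le t}\Ac^{G(s,y,a)}\varphi(y)\,\tilde q(ds,dy,da).
\end{equation}
Write $F_\mu(t,x,a):=F(t,x,\mu_t,a)$, and similarly $F^0_\mu$. Then $\Sc(q)=\FP(F^0_\mu,\nu^q)$. Under Assumption~\ref{ass:L}, $q\in\Sc(q)$ is also equivalent to $q\in\FP(F_\mu,0)$.

Fix $\delta\in(0,1)$ and a step $h$ with $T/h$ an integer, and let $t_j:=jh$ and $I_j:=(t_{j-1},t_j]$. Let $\xi$ have density $\rho(x):=c\exp(-\sqrt{1+|x|^2})$, and let $\rho_\delta$ be the density of $\delta\xi$. Denote by $\Pi_\delta$ the set of maps $\R^d\to\Pc(\Theta\x A)$ that are $4/\delta$-Lipschitz in total variation. By the Arzel\`a--Ascoli theorem, it is a compact metric space for locally uniform weak convergence. A \emph{policy} is a family $\pi=(\pi_j)_{1\le j<T/h}$ in $\Pi_\delta$.

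A policy drives particles carrying \emph{marks} $(\theta,a)\in\Theta\x A$ as follows. A particle that arrives at $(s,x)$ is placed at $x+\delta\xi$ with the idle mark $o:=(0,a_0)$. At each time $t_j$, $1\le j<T/h$, a particle at $y$ draws its mark for $I_{j+1}$ from $\pi_j(y)$. It moves and branches with the constant coefficients $\theta$, and its children inherit its mark. If arrivals have intensity $\bar\nu$, the mean measure $\Xi_t$ of positions and marks is given by the following recursion, which we take as its definition. For an interval $I$, let $\iota(I)$ be the measure with density $\int_{s\in I}\rho_\delta(\cdot-x)\,\bar\nu(ds,dx)$. Then $\Xi_t:=\iota([0,t])\otimes\delta_o$ for $t\le t_1$, and for $t\in I_{j+1}$,
\begin{equation}\label{eq:rec}
 \langle\Xi_t,\phi\rangle:=\int P^\theta_{t-t_j}[\phi(\cdot,\theta,a)](y)\,\pi_j(y;d\theta,da)\,\eta_j(dy)+\big\langle\iota((t_j,t]),\phi(\cdot,o)\big\rangle,
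\end{equation}
where $\eta_j$ is the spatial marginal of $\Xi_{t_j}$. Note that $|\Xi_t|\le e^{\bar\beta T}|\bar\nu|$. We view $\Xi=\Xi[\pi,\nu]:=\Xi_t\,dt$ as an element of the space $\X_c$ built on $\Theta\x A$, and write $\Xi^A\in\X_c$ for its image when $\theta$ is forgotten.

The next lemma is proved in Appendix~\ref{app}.

\begin{Lemma}\label{lem:track}
Let $\tilde q\in\FP(G,\nu)$. For each $(\delta,h)$ there is a policy $\pi$ such that $\pi_j$ depends, measurably, only on the restrictions of $G,\nu,\tilde q$ to $[0,t_j]$, and such that, with $\Xi=\Xi[\pi,\nu]$, the error
\[
 \Ec_{\delta,h}:=\DD(\Xi^A,\tilde q)^2+\int|\theta-G(t,y,a)|^2\,\Xi(dt,dy,d\theta,da)
\]
satisfies $\lim_{\delta\to0}\limsup_{h\to0}\Ec_{\delta,h}=0$.
\end{Lemma}

A first consequence is a superposition principle with arrivals and deaths.

\begin{Proposition}\label{prop:super}
Let $\mu$ be a continuous flow. Then $\tilde q\in\X_c$ belongs to $\FP(F^0_\mu,\nu)$ if and only if there is a Borel family $(P_{s,x})$, with $P_{s,x}\in\Rc(s,x,\mu)$ for $\bar\nu$-a.e.\ $(s,x)$, such that
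\begin{equation}\label{eq:super}
 \tilde q(dt,dy,da)=\int\E^{P_{s,x}}\big[\1_{t\ge s}\,\Gamma_{s,t}\,\delta_{X_t}(dy)\,\Lambda(dt,da)\big]\,\bar\nu(ds,dx).
\end{equation}
The cost of $\tilde q$ in the environment $\mu$ is then $\int J(s,\mu,P_{s,x})\,\bar\nu(ds,dx)$.
\end{Proposition}

\begin{proof}
The right side of~\eqref{eq:super} has the continuous flow $t\mapsto\int_{s\le t}\E^{P_{s,x}}[\Gamma_{s,t}\delta_{X_t}]\,d\bar\nu$. This gives the formula for the cost. Applying the product rule to $\Gamma_{s,t}\varphi(X_t)$ and integrating against $\bar\nu$ gives~\eqref{eq:FP}.

Conversely, let $\tilde q\in\FP(F^0_\mu,\nu)$, and choose $(\delta,h)\to0$ along a sequence such that $\Ec_{\delta,h}\to0$. Sample $(s,x)$ from the finite measure $\bar\nu$. Let $Y$ be the path of a particle that arrives at $(s,x)$ and follows the policy, with death suppressed. Before time $s$ we keep it idle at $x+\delta\xi$. Let $\hat\Lambda(dt,d\theta,da)$ be the relaxed control formed by its marks, and $\hat\Gamma_t:=\exp(-\int_{[0,t]}\gamma_0^\theta\,d\hat\Lambda)$. All marks are sterile, so $\Xi$ is the mean of $\1_{t\ge s}\hat\Gamma_t\,\delta_{Y_t}\hat\Lambda$.

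Since $\Theta\x A$ is compact, the laws of $(s,x,Y,\hat\Lambda)$ are tight. Under any limit, $(s,x)$ has law $\bar\nu$, and $Y=x$ and $\theta=0$ before time $s$. Moreover $Y$ solves the martingale problem with coefficients $(b^\theta,\sigma^\theta)$ and control $\hat\Lambda$, in the filtration generated by $(s,x)$ and the past of $(Y,\hat\Lambda)$. As $\hat\Gamma\ge e^{-\bar\gamma T}$, the second term of $\Ec_{\delta,h}$ forces $\theta=F^0_\mu(t,Y_t,a)$, $\hat\Lambda$-a.e.\ on $\{t>s\}$. The conditional law given $(s,x)$ of the $(t,a)$-marginal of $\hat\Lambda$ and of $Y$ is therefore a rule $P_{s,x}$. The first term of $\Ec_{\delta,h}$ gives~\eqref{eq:super}.
\end{proof}

\begin{Remark}\label{rem:value}
In~\cite{CRT} a rule also carries the Poisson measure that kills the agent. The occupation measure up to death of such a rule solves~\eqref{eq:FP} on $[s,T]$, with $G=F^0_\mu$, $\nu=0$ and initial law $\delta_x$. By Proposition~\ref{prop:super}, its cost is that of an element of $\Rc(s,x,\mu)$. Conversely, one can adjoin an independent Poisson measure to any element of $\Rc(s,x,\mu)$. The two value functions thus agree for continuous flows, and the flow of a solution is always continuous, as shown below.
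\end{Remark}

\subsection{Proof of Theorem~\ref{thm:exist}}\label{sec:proofexist}

(i) \emph{The value function.} We first check that $v$ is continuous on $[0,T]\x\R^d\x C([0,T];\Mc(\R^d))$, by the argument of~\cite{La15}. Let $(s_n,x_n,\mu^n)\to(s,x,\mu)$. The coefficients are bounded and continuous, so any sequence $P_n\in\Rc(s_n,x_n,\mu^n)$ is tight, its limit points lie in $\Rc(s,x,\mu)$, and $J$ is jointly continuous. Hence the infimum defining $v$ is attained and $v$ is lower semicontinuous.

Now fix $P\in\Rc(s,x,\mu)$. By~\cite[Theorem IV-2]{EM}, an extension of the space carries a vector $N$ of orthogonal martingale measures with intensity $\Lambda$ such that $dX_t=\1_{t>s}\int_A(b\,d\Lambda+\sigma\,dN)$. Solve this Lipschitz equation with the same $(\Lambda,N)$ and the data $(s_n,x_n,\mu^n)$. By Gr\"onwall's lemma and dominated convergence, the solutions converge to $X$ in $L^2$, uniformly in time. Their costs converge to $J(s,\mu,P)$, so $v$ is upper semicontinuous.

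The sets of optimal rules are thus compact and upper hemicontinuous in $(s,x)$, and they admit a Borel selection~\cite[Section 12.1]{SV}. By Proposition~\ref{prop:super},
\begin{equation}\label{eq:min}
 \min_{\tilde q\in\Sc(q)}\Jc(q,\tilde q)=\int v(s,x,\mu)\,\bar\nu^q(ds,dx),\qquad q\in\X_c,
\end{equation}
and $\tilde q$ is a minimizer if and only if $\bar\nu^q$-almost all the rules in~\eqref{eq:super} are optimal. In particular, (b) and (c) are equivalent.

\medskip\noindent
(ii) \emph{The fixed point.} Let $\chi_R:=\chi(\cdot/R)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ on $\{|x|\le1\}$ and $\chi=1$ on $\{|x|\ge2\}$. If $R_j\uparrow\infty$ fast enough, then $V:=1+\sum_j\chi_{R_j}$ is $m_0$-integrable and tends to infinity, and $\sum_j|\Lc\chi_{R_j}|$ is bounded by a constant $c_1$. Let $\Kc$ be the set of $q\in\X_c$ such that, for all $s,t$ and $\varphi\in C_b^2(\R^d)$,
\[
 |\mu_t|\le e^{\bar\beta t},\qquad \langle\mu_t,V\rangle\le\langle m_0,V\rangle e^{(\bar\beta+c_1)t},\qquad |\langle\mu_t-\mu_s,\varphi\rangle|\le c_2\|\varphi\|_{C^2}|t-s| .
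\]
This set is nonempty and convex, and it is compact by the theorems of Prokhorov and Arzel\`a--Ascoli. If $\tilde q\in\Sc(q)$, we test~\eqref{eq:S} with $1$ and with the partial sums of $V$ to get
\[
 |\tilde\mu_t|\le1+\bar\beta\int_0^t|\mu_s|\,ds,\qquad
 \langle\tilde\mu_t,V\rangle\le\langle m_0,V\rangle+\int_0^t\big(\bar\beta\langle\mu_s,V\rangle+c_1|\tilde\mu_s|\big)\,ds .
\]
Hence, for $c_2$ large enough, $\Sc(q)\subset\Kc$ whenever $q\in\Kc$. The same estimates for the partial sums and Gr\"onwall's lemma show that $q\in\Sc(q)$ implies $q\in\Kc$.

Map $q\in\Kc$ to the set of minimizers in~\eqref{eq:min}, a nonempty convex subset of $\Kc$. The graph of this map is defined by~\eqref{eq:S} and by the identity $\Jc(q,\tilde q)=\int v\,d\bar\nu^q$. It is closed, by~\eqref{eq:cont} and the continuity of $v$. The Kakutani--Fan--Glicksberg theorem~\cite[Corollary 17.55]{AB} gives a fixed point, that is, a point satisfying (c).

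\medskip\noindent
(iii) \emph{(c) implies (a).} Represent $q$ by~\eqref{eq:super}, with rules $P_{s,x}$ that are optimal $\bar\nu^q$-a.e. We build a tree generation by generation, from one agent with law $m_0$. An agent $k$ born at $(s,x)$ receives a pair $(\Lambda^k,X^k)$ with law $P_{s,x}$, conditionally independently of the other draws. It dies and reproduces through an independent Poisson measure $Q^k$ as in Section~\ref{sec:game}, with thresholds $\int_A\gamma_i(t,X^k_t,\mu_t,a)\,\Lambda^k_t(da)$. The birth times and places of its children have mean measure
\[
 M(s,x;dt,dy):=\E^{P_{s,x}}\Big[\1_{t\ge s}\,\Gamma_{s,t}\,\delta_{X_t}(dy)\int_A\beta(t,X_t,\mu_t,a)\,\Lambda_t(da)\Big]dt .
\]
By~\eqref{eq:super}, $\bar\nu^q=\delta_0\otimes m_0+\bar\nu^qM$. The iterated kernel $M^r$ has mass at most $(\bar\beta T)^r/r!$, so $\bar\nu^q=\sum_{r\ge0}(\delta_0\otimes m_0)M^r$. This series is the mean measure of arrivals in the tree. Consequently the tree is a.s.\ finite, and its occupation measure is $q$ by~\eqref{eq:super}. Almost surely every agent uses an optimal rule, which gives~\eqref{eq:optk}.

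It remains to check~\eqref{eq:tree}. Consider the filtration generated by the lives and the Poisson measures up to the current time. Given its birth time and place, the life of $k$ is independent of the lives of the other agents who do not descend from it, and its descendants appear only at its death. So the martingales of its rule, run from its birth to its death, are martingales in this filtration, and $Q^k$ is a Poisson measure in it. Two agents alive at the same time have conditionally independent lives. Their continuous martingales therefore have zero covariation, and they never die together. It\^o's formula shows that~\eqref{eq:tree} is a local martingale. It is dominated by a constant times the total number of agents, which is integrable.

\medskip\noindent
(iv) \emph{(a) implies (c).} By the semimartingale form of~\eqref{eq:tree}, see~\cite[Remark 4.7]{CRT}, a living agent $k$ gives birth to $ki$, at its current position, with intensity $\int_A\gamma_i\,d\Lambda^k_t$. Localization and Gr\"onwall's lemma bound the expected number of agents by $e^{\bar\beta T}$, and the mean measure of arrivals is $\bar\nu^q$. We may then take $\Phi=\mathrm{Id}$ and $\varphi^k=\varphi$ in~\eqref{eq:tree}. This shows that $\mu$ is continuous and that $q\in\Sc(q)$. Summing~\eqref{eq:optk} over $k$ gives the identity in (c). \qed

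\section{Limit Theory}\label{sec:limit}

Assumptions~\ref{ass:E} and~\ref{ass:L} are in force in this section. We state the main theorem in Section~\ref{sec:nash} and four lemmas on large populations in Section~\ref{sec:pop}. The theorem is derived from them in Section~\ref{sec:prooflimit}, and the lemmas are proved in Section~\ref{sec:tech}.

\subsection{Approximate Nash Equilibria}\label{sec:nash}

\begin{Theorem}\label{thm:limit}
Let Assumptions~\ref{ass:E} and~\ref{ass:L} hold.
\begin{itemize}
\item[\rm(i)] Let $\bar\alpha^n$ be $\eps_n$-Nash equilibria with $\eps_n\to0$ or, more generally, profiles such that
\begin{equation}\label{eq:mean}
 \frac1n\sum_{k\in\K_n}\reg^n_k(\bar\alpha^n)\longrightarrow0 .
\end{equation}
Then the laws of $q^n$ are tight in $\X$, and each limit point is a weak solution.
\item[\rm(ii)] Let $\F$ be the augmented filtration generated by $(X^i_0)_{i\ge1}$ and $(B^k,Q^k)_{k\in\K}$. For every weak solution $\bP$ there are $\eps_n$-Nash equilibria, with $\eps_n\to0$, such that the law of $q^n$ converges to $\bP$.
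\end{itemize}
In particular, for the filtration in {\rm(ii)}, such sequences of equilibria exist. A nonrandom $q$ is the limit in probability of one of them if and only if it is the occupation measure of a relaxed solution.
\end{Theorem}

The last two assertions follow from (i), (ii) and Theorem~\ref{thm:exist}. The equilibria in (ii) use Brownian motions with labels outside $\K_n$ for randomization. Random limits cannot be excluded, even without branching~\cite{La16}.

\subsection{Auxiliary Populations}\label{sec:pop}

A \emph{population} is built from the noises $(B^k,Q^k)_{k\in\K_n}$ as in Section~\ref{sec:game}, except that the coefficients of individual $k$ are given by an arbitrary predictable $\Theta$-valued process $\theta^k$. Each individual also carries a predictable action, and $q^n$ is defined by~\eqref{eq:qn}. We need two kinds of population.
\begin{itemize}
\item In a \emph{fertile} population, the founders $1,\dots,n$ enter at time $0$ at $X^1_0,\dots,X_0^n$.
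\item In a \emph{sterile} population, $\beta^{\theta^k}=0$ for all $k$. The founders are all the members of a given fertile population. They keep their labels and enter at their times and places of birth.
\end{itemize}
In both cases we allow the entry positions to be \emph{shifted} by $\delta\xi^k$. Here the $\xi^k$ are i.i.d.\ with density $\rho$, known at time $0$, and independent of the unshifted entry data. Let $\nu^n$ be $1/n$ times the counting measure of the times and places of all births and entries after time $0$.

The lemmas concern arbitrary sequences of populations indexed by $n$. We write $o(1)$ for a term whose supremum in $t$ tends to $0$ in $L^1$, and $o_\P(1)$ for a term that tends to $0$ in probability.

\begin{Lemma}\label{lem:pop}
The number of individuals ever alive is at most $n(e^{\bar\beta T}+o(1))$. For $\varphi\in C_b^2(\R^d)$,
\begin{equation}\label{eq:approxFP}
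 \langle\mu^n_t,\varphi\rangle=\langle\mu^n_0,\varphi\rangle+\int_{s\le t}\varphi\,d\nu^n+\int_0^t\frac1n\sum_{k\in K_s}\big(\Ac^{\theta^k_s}-\beta^{\theta^k_s}\big)\varphi(X^k_s)\,ds+o(1).
\end{equation}
In the fertile case, for bounded Borel $\phi$,
\begin{equation}\label{eq:births}
 \int_{s\le t}\phi\,d\nu^n=\int_0^t\frac1n\sum_{k\in K_s}\beta^{\theta^k_s}\phi(s,X^k_s)\,ds+o(1).
\end{equation}
In both cases $(q^n,\nu^n)$ is tight, and the limit points of $q^n$ are carried by $\X_c$.
\end{Lemma}

\begin{Lemma}\label{lem:stab}
Consider two populations of the same kind, with the same founders, entry times and actions. Suppose that their entry positions differ by $\delta\xi^k$, with $\delta\in[0,1)$. Mark the second population by primes, and suppose that, for a.e.\ $t$ and all $k\in K_t\cap K'_t$,
\[
 |\theta^k_t-\theta'^k_t|\le L\big(|X^k_t-X'^k_t|\wedge1+\dd(\mu^n_t,\mu'^n_t)\big)+e^k_t .
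\]
Then, for a constant $C$ depending only on $L$, $T$ and $\Theta$,
\[
 \DD(q^n,q'^n)^2\le C\Big(\delta^2+\int_0^T\frac1n\sum_{k\in K_t\cap K'_t}|e^k_t|^2\,dt\Big)+o_\P(1).
\]
The same bound holds for $\sup_t\dd(\mu^n_t,\mu'^n_t)^2$ when the actions differ.
\end{Lemma}

Next, fix $(\delta,h)$ and a random policy $\pi^n$ such that $\pi^n_j$ is $\Fc_{t_j}$-measurable. Let $U$ be an independent family of shifts $\xi^k$ and uniform variables $U^k_j$, independent of $\Fc_T$, and add $U$ to the filtration at time $0$. The \emph{model population} is the shifted population that follows $\pi^n$ as described in Section~\ref{sec:fp}, individual $k$ using $U^k_j$ for its draw at time $t_j$. Its unshifted entry data are adapted to the original filtration. In the sterile case the policy is required to charge sterile marks only. Let $\Xi^n$ be the empirical occupation measure of its positions and marks. Let $\hat\nu^n$ be the empirical measure of the unshifted entries after time $0$, which is zero in the fertile case.

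\begin{Lemma}\label{lem:model}
If $(\zeta^n,\hat\nu^n,\pi^n)\Rightarrow(\zeta,\nu,\pi)$, where $\zeta^n$ takes values in a Polish space, then $(\zeta^n,\Xi^n)\Rightarrow(\zeta,\Xi[\pi,\nu])$.
\end{Lemma}

Finally, take a profile $\bar\alpha^n$ in the game and one deviation $\tilde\alpha^k$ for each $k\in\K_n$. Let $\mu^{n,k}$ be the empirical flow, and $\tilde X^k$ the path of $k$, under the profile $(\tilde\alpha^k,\bar\alpha^{n,-k})$. This system coincides with the original one until $k$ is born, and $\tilde X^k$ is driven by $(B^k,Q^k)$. The lives $\tilde X^k$, each taken from its own system, thus form a sterile population with coefficients $F^0(t,\tilde X^k_t,\mu^{n,k}_{t-},\tilde\alpha^k_t)$. We call it the \emph{population of deviators} and denote its occupation measure by $\tilde q^n$. Put $\Delta_k:=1\wedge\sup_t\dd(\mu^{n,k}_t,\mu^n_t)$.

\begin{Lemma}\label{lem:dev}
For arbitrary profiles and deviations, the following hold.
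\begin{itemize}
\item[\rm(i)] $\frac1n\sum_k\min\{\eps,\P(S_k<\infty)\}\to0$ as $\eps\to0$, uniformly in $n$ and in the profile.
\item[\rm(ii)] $\frac1n\sum_k\E[\1_{S_k<\infty}\Delta_k]\to0$ as $n\to\infty$.
\item[\rm(iii)] If $(q^n,\tilde q^n)\Rightarrow(q,\tilde q)$ along a subsequence, then $q\in\Sc(q)$ and $\tilde q\in\Sc(q)$ a.s., and along this subsequence
\[
 \frac1n\sum_kJ^n_k(\bar\alpha^n)\to\E[\Jc(q,q)],\qquad \frac1n\sum_kJ^n_k(\tilde\alpha^k,\bar\alpha^{n,-k})\to\E[\Jc(q,\tilde q)].
\]
\end{itemize}
\end{Lemma}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:prooflimit}

\subsubsection{Limits of Equilibria Are Weak Solutions}

Since $f$ and $g$ are bounded, $\reg^n_k\le C\,\P(S_k<\infty)$. By Lemma~\ref{lem:dev}(i), $\eps_n$-Nash equilibria therefore satisfy~\eqref{eq:mean}. Tightness is given by Lemma~\ref{lem:pop}. Pass to a subsequence along which the law of $q^n$ tends to $\bP$. Then $q\in\Sc(q)$, $\bP$-a.s., by Lemma~\ref{lem:dev}(iii). Also $(q^n,\nu^n)\Rightarrow(q,\nu^q)$, by~\eqref{eq:births} and~\eqref{eq:cont}. We fix a competitor $\Psi$ and turn it into deviations.

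\medskip\noindent
(i) Fix $(\delta,h)$. Let $\pi(q)$ and $\Ec_{\delta,h}(q)$ be the policy and the error that Lemma~\ref{lem:track} associates with $\Psi(q)\in\FP(F^0_\mu,\nu^q)$. Then $\pi_j(q)$ is a.s.\ a Borel function of $q|_{[0,t_j]}$, with values in the compact set of sterile elements of $\Pi_\delta$. For a probability measure on a Polish space, the continuity sets form an algebra that generates the Borel $\sigma$-field. So this function is a limit in probability of finitely valued functions that are continuous almost everywhere. The restriction map is continuous on $\X$. The continuous mapping theorem and a diagonal argument thus give Borel functions $\pi^n_j$ of $q^n|_{[0,t_j]}$ such that
\[
 (q^n,\nu^n,\pi^n)\Rightarrow(q,\nu^q,\pi(q)).
\]

\noindent
(ii) Build the sterile model population with policy $\pi^n$ whose founders are the agents of the game under $\bar\alpha^n$. By Lemma~\ref{lem:model}, $(q^n,\Xi^n)\Rightarrow(q,\Xi[\pi(q),\nu^q])$. Let $\tilde\alpha^k$ be the action in the mark of the model individual $k$ during its life, and $a_0$ at other times. For each fixed value of $U$ this is an admissible strategy. Since $U$ is independent of $\Fc_T$, we can integrate over $U$ in the definition of the regret, and
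\begin{equation}\label{eq:nashineq}
 \frac1n\sum_kJ^n_k(\bar\alpha^n)\le\frac1n\sum_kJ^n_k(\tilde\alpha^k,\bar\alpha^{n,-k})+\frac1n\sum_k\reg^n_k(\bar\alpha^n).
\end{equation}

\noindent
(iii) We compare the deviators with the model population, marked by primes. Lemma~\ref{lem:stab} applies with
\[
 e^k_t=C\Delta_k+\big|F^0(t,X'^k_t,\mu^n_t,\tilde\alpha^k_t)-\theta'^k_t\big| .
\]
Together with Lemma~\ref{lem:dev}(ii), it gives
\[
 \DD(\tilde q^n,\Xi^{n,A})^2\le C\Big(\delta^2+\int|\theta-F^0(t,y,\mu^n_t,a)|^2\,d\Xi^n\Big)+o_\P(1).
\]
Let $(q,\Xi,\tilde q)$ be a limit point of $(q^n,\Xi^n,\tilde q^n)$. By~\eqref{eq:cont} and the triangle inequality,
\[
 \DD(\tilde q,\Psi(q))^2\le C\big(\delta^2+\Ec_{\delta,h}(q)\big)\quad\text{a.s.},
\]
where $C$ does not depend on $(\delta,h)$. By~\eqref{eq:mean}, \eqref{eq:nashineq} and Lemma~\ref{lem:dev}(iii), $\bE[\Jc(q,q)]\le\E[\Jc(q,\tilde q)]$.

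The errors $\Ec_{\delta,h}$ are uniformly bounded, so Fatou's lemma gives $\lim_\delta\limsup_h\bE[\Ec_{\delta,h}]=0$. Moreover $q$, $\tilde q$ and $\Psi(q)$ lie in the compact set $\Kc$, and $\Jc$ is uniformly continuous on $\Kc\x\Kc$. Letting $h\to0$ and then $\delta\to0$, we obtain $\bE[\Jc(q,q)]\le\bE[\Jc(q,\Psi(q))]$. \qed

\subsubsection{Weak Solutions Are Limits of Equilibria}

Let $\bP$ be a weak solution. We use steps of the form $h=T2^{-r}$.

\medskip\noindent
(i) \emph{A public signal.} Fix $(\delta,h)$. We construct a random element $q^\circ$ with law $\bP$ from the Brownian motion $B^{2n+1}$, which drives no agent. For $j=1,2,\dots$, use the increment of $B^{2n+1}$ over $I_j$ to sample $q^\circ|_{[0,t_j]}$ from its conditional law under $\bP$ given $q^\circ|_{[0,t_{j-1}]}$. Then $q^\circ|_{[0,t_j]}$ is $\Fc_{t_j}$-measurable, and for bounded Borel $\Phi$,
\begin{equation}\label{eq:causal}
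 \E[\Phi(q^\circ)\,|\,\Fc_{t_j}]=\Phi_{t_j}(q^\circ),\qquad\text{where }\Phi_t:=\bE[\Phi\,|\,\Gc_t].
\end{equation}

\noindent
(ii) \emph{The strategies.} Let $\pi(q)$ and $\Ec_{\delta,h}(q)$ now be associated by Lemma~\ref{lem:track} with $q\in\FP(F_\mu,0)$. Build the fertile model population with policy $\pi(q^\circ)$. The variables of $U$ needed by founder $i$ and its descendants are obtained from $B^{n+i}_h$ by a Borel map, the same for all $i\le n$. Agent $k$ plays the action in the mark of the model individual $k$ during the life of the latter, and $a_0$ at other times. All marks are idle on $[0,h]$, so these strategies are $\F$-predictable.

The family $U$ is independent of the initial positions, of $B^{2n+1}$ and of the noises with labels in $\K_n$. We apply Lemmas~\ref{lem:stab} and~\ref{lem:model} in the filtration generated by these variables and enlarged by $U$. The second lemma gives $(q^\circ,\Xi^n)\Rightarrow(q,\Xi[\pi(q),0])$. The first compares the game with the model population, marked by primes, with
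\[
 e^k_t=C\,\dd(\mu'^n_t,\mu^\circ_t)+\big|F(t,X'^k_t,\mu^\circ_t,\alpha^k_t)-\theta'^k_t\big| .
\]
Using~\eqref{eq:cont} and the triangle inequality as before, we get
\[
 \limsup_{n\to\infty}\E\big[1\wedge\DD(q^n,q^\circ)^2\big]\le C\big(\delta^2+\bE[\Ec_{\delta,h}]\big).
\]
By a diagonal argument there are $(\delta_n,h_n)\to0$ such that the corresponding profiles $\bar\alpha^n$ and signals $q^{\circ,n}$ satisfy $\DD(q^n,q^{\circ,n})\to0$ in probability. In particular the law of $q^n$ tends to $\bP$.

\medskip\noindent
(iii) \emph{The average regret.} Choose deviations $\tilde\alpha^k$ that attain the infima in the regrets up to errors whose sum over $k$ is at most $1$. By Lemma~\ref{lem:pop}, any subsequence has a further subsequence along which $(q^{\circ,n},q^n,\tilde q^n)\Rightarrow(q,q,\tilde q)$. Then $\tilde q\in\Sc(q)$ a.s., by Lemma~\ref{lem:dev}(iii). We claim that the barycenter $\Psi(q):=\E[\tilde q\,|\,q]$ is a competitor. It belongs to $\Sc(q)$, because this set is compact and convex.

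Let $t/T$ be dyadic and $\phi$ bounded and continuous. The variables $H_n:=\int_{s\le t}\phi\,d\tilde q^n$ are $\Fc_t$-measurable and uniformly integrable. For large $n$, \eqref{eq:causal} gives $\E[H_n\,(\Phi-\Phi_t)(q^{\circ,n})]=0$. The law of $q^{\circ,n}$ is $\bP$ for every $n$. We can therefore pass to the limit by approximating $\Phi-\Phi_t$ in $L^1(\bP)$ by uniformly bounded continuous functions. This yields
\[
 \E\Big[(\Phi-\Phi_t)(q)\int_{s\le t}\phi\,d\tilde q\Big]=0\qquad\text{for all bounded Borel }\Phi .
\]
So $\Psi(q)|_{[0,t]}$ is $\Gc_t$-measurable up to null sets. Increasing limits extend this to all $t$, which proves the claim.

Since $\Jc(q,\cdot)$ is affine and $\bP$ is a weak solution,
\[
 \E[\Jc(q,\tilde q)]=\bE[\Jc(q,\Psi(q))]\ge\bE[\Jc(q,q)] .
\]
By Lemma~\ref{lem:dev}(iii), the profiles $\bar\alpha^n$ satisfy~\eqref{eq:mean}.

\medskip\noindent
(iv) \emph{The largest regret.} Let a permutation of $\{1,\dots,n\}$ act on the first digits of the labels in $\K_n$, on the $X^i_0$ and on the Brownian motions $B^{n+i}$. It preserves the law of the noises, their filtration and the construction of $\bar\alpha^n$. Hence $n$ labels that differ only in their first digit have the same regret. Regrets are nonnegative, so
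\[
 \eps_n:=\sup_k\reg^n_k(\bar\alpha^n)\le\frac1n\sum_k\reg^n_k(\bar\alpha^n)\longrightarrow0 .
\]
This completes the proof. \qed

\subsection{Technical Proofs}\label{sec:tech}

One martingale estimate is used repeatedly. Let $N(\theta,z):=\sum_{i\ge0}\1_{z<\gamma^\theta_i}$, and let $\tilde Q^k$ be the compensated measure of $Q^k$. Given two populations, take predictable integrands $H^k$ and $\hat H^k$ that vanish unless $k$ is alive in one of them, with $|H^k_s|\le C$ and $|\hat H^k_s(z)|\le C(N(\theta^k_s,z)+N(\theta'^k_s,z))$. Then
\begin{equation}\label{eq:mart}
 \frac1n\sum_k\int_0^tH^k_s\,dB^k_s+\frac1n\sum_k\int_0^t\!\!\int\hat H^k_s(z)\,\tilde Q^k(ds,dz)=o(1).
\end{equation}
To see this, note that the expected number of labels involved is at most $2ne^{\bar\beta T}$, and that martingales with different labels are orthogonal. By Doob's inequality, the Brownian part and the part with $|\hat H^k|\le R$ have a supremum of order $(1+R)/\sqrt n$ in $L^2$. The map $\theta\mapsto N(\theta,\cdot)$ is Lipschitz from the compact set $\Theta$ to $L^1([0,\bar\gamma])$, so its range is uniformly integrable. The expected total variation of the part with $|\hat H^k|>R$ thus tends to $0$ as $R\to\infty$, uniformly in $n$.

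\subsubsection{Proof of Lemma~\ref{lem:pop}}

Equations~\eqref{eq:approxFP} and~\eqref{eq:births} follow from It\^o's formula and~\eqref{eq:mart}. In the fertile case, \eqref{eq:births} with $\phi=1$ and Gr\"onwall's lemma bound the number of individuals. They also give $\nu^n((s,t]\x\R^d)\le C(t-s)+o(1)$, uniformly in $s\le t$. A sterile population inherits both bounds. By~\eqref{eq:approxFP}, in both cases,
\begin{equation}\label{eq:modulus}
 |\langle\mu^n_t-\mu^n_s,\varphi\rangle|\le C\|\varphi\|_{C^2}|t-s|+o(1),\qquad\text{uniformly in }s,t.
\end{equation}
In the fertile case we test the two equations with $\chi_R$, $R\ge1$. Gr\"onwall's lemma gives
\[
 \sup_t\langle\mu^n_t,\chi_R\rangle+\langle\nu^n,\chi_R\rangle\le C\big(\langle\mu^n_0,\chi_R\rangle+1/R\big)+o(1).
\]
So the expectation of the left side vanishes as $n\to\infty$ and then $R\to\infty$. In the sterile case this remains true for $\langle\nu^n,\chi_R\rangle$, because the expected number of founders with $|\xi^k|>R$ is at most $Cn\,\P(|\xi|>R)$. It then holds for $\sup_t\langle\mu^n_t,\chi_R\rangle$ by~\eqref{eq:approxFP}.

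Hence $\nu^n$ is tight, and with probability arbitrarily close to one the flows stay in a fixed compact subset of $\Mc(\R^d)$. By~\eqref{eq:modulus} and Jakubowski's criterion~\cite[Theorem 3.1]{Ja}, the flows are tight and their limits are continuous. As $A$ is compact, $q^n$ is tight. \qed

\subsubsection{Proof of Lemma~\ref{lem:stab}}

Call a label \emph{matched} if it is a founder, or if its parent is matched and it is born at the same time in both populations. Let $\Ic_t$ be the set of matched labels alive in both at time $t$. With $\psi(z):=|z|^2/(1+|z|^2)$, put
\[
 D_t:=\frac1n\sum_{k\in\Ic_t}\psi(X^k_t-X'^k_t),\quad R_t:=\frac{\#K_t+\#K'_t-2\#\Ic_t}{n},\quad E_t:=\frac1n\sum_{k\in\Ic_t}|\theta^k_t-\theta'^k_t|^2 .
\]
The gradient of $\psi$ is bounded by $2\sqrt\psi$ and its Hessian is bounded. Matched children appear at a rate at most $\bar\beta$ per matched parent, and they inherit its value of $\psi$. The entries of the founders add at most $C\delta^2+o(1)$ to $D$. By It\^o's formula and~\eqref{eq:mart},
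\begin{equation}\label{eq:D}
 D_t\le C\delta^2+C\int_0^t(D_s+E_s)\,ds+o(1).
\end{equation}
For $k\in\Ic_{t-}$, an atom $(t,z)$ of $Q^k$ increases $nR$ by $\sum_{i\ge0}|\1_{z<\gamma_i^\theta}-\1_{z<\gamma_i^{\theta'}}|$, where $\theta=\theta^k_t$ and $\theta'=\theta'^k_t$. The term $i=0$ counts $k$ itself when it survives in only one population, and the other terms count its unmatched children. The integral of this sum in $z$ is at most $|\theta-\theta'|$. An individual counted in $R$ produces children at a rate at most $\bar\beta$. So, by~\eqref{eq:mart},
\begin{equation}\label{eq:R}
 R_t\le\int_0^t\Big(\bar\beta R_s+\frac1n\sum_{k\in\Ic_s}|\theta^k_s-\theta'^k_s|\Big)ds+o(1).
\end{equation}
We now work on the event that each population has at most $n(e^{\bar\beta T}+1)$ members, whose probability tends to one. On it the Cauchy--Schwarz inequality gives $\dd(\mu^n_t,\mu'^n_t)^2\le C(D_t+R_t^2)$. By the hypothesis,
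\[
 E_t\le C\Big(D_t+R_t^2+\frac1n\sum_{k\in\Ic_t}|e^k_t|^2\Big).
\]
Squaring~\eqref{eq:R} gives $R_t^2\le C\int_0^t(R_s^2+E_s)\,ds+o_\P(1)$, uniformly in $t$. We add~\eqref{eq:D} and apply Gr\"onwall's lemma pathwise. This bounds $\sup_t(D_t+R_t^2)$ by the right side in the statement, and proves the estimate for the flows. If the actions agree, then also $\dd(q^n,q'^n)^2\le C\sup_t(D_t+R^2_t)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:model}}

Let $\phi(y,\theta,a)$ and its first two derivatives in $y$ be bounded and continuous, and let $t\in I_{j+1}$. For $r\in(t_j,t]$, consider
\[
 \frac1n\sum_k P^{\theta^k}_{t-r}[\phi(\cdot,\theta^k,a^k)](X^k_r).
\]
The sum runs over the living individuals who were present at time $t_j$ or descend from one who was, and $(\theta^k,a^k)$ are their marks on $I_{j+1}$. Marks are inherited and $\Ac^\theta$ generates $P^\theta$. So the increments of this process are those of a martingale of the form~\eqref{eq:mart}.

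Condition on $\Fc_{t_j}$, the shifts and the earlier draws. The initial value of the process is then $1/n$ times a sum of independent bounded terms. Its conditional mean is the first term of~\eqref{eq:rec}, with $\pi^n_j$ and the spatial marginal of $\Xi^n_{t_j}$ in place of $\pi_j$ and $\eta_j$. Its conditional variance has expectation $O(1/n)$. The founders who enter in $(t_j,t]$ are idle at time $t$, and their shifts are independent of the entry data. Their contribution is therefore the second term of~\eqref{eq:rec}, computed from $\hat\nu^n$, up to an error that vanishes in $L^2$. The same holds for $t\le t_1$, where we also use the law of large numbers for the $X^i_0$.

Thus $(\Xi^n,\hat\nu^n,\pi^n)$ satisfies the recursion up to an error that vanishes in $L^1$ for each $t$, and hence also after integration in $t$. By Lemma~\ref{lem:pop}, applied with action space $\Theta\x A$, the sequence $\Xi^n$ is tight and its limit flows are continuous. Its proof also shows that the time marginal of $\nu$ has a bounded density. The right side of~\eqref{eq:rec} is continuous in $(\eta_j,\pi_j,\nu)$ at such $\nu$. Every limit point therefore satisfies the recursion exactly, and equals $\Xi[\pi,\nu]$ by induction on $j$. \qed

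\subsubsection{Proof of Lemma~\ref{lem:dev}}

(i) By induction on $r$, the expected number of agents with $r+1$ digits born by time $t$ is at most $n(\bar\beta t)^r/r!$. If we require a given digit other than the first to exceed $R$, one factor $\bar\beta$ is replaced by $\tau_R$. There are $n\sum_{r\le R}R^r$ labels with at most $R+1$ digits and with no digit after the first exceeding $R$. The quantity in (i) is therefore at most
\[
 \eps\sum_{r\le R}R^r+\sum_{r>R}\frac{(\bar\beta T)^r}{r!}+\tau_R\,Te^{\bar\beta T}.
\]
Let $\eps\to0$ and then $R\to\infty$.

\medskip\noindent
(ii) Take any sequence $k_n\in\K_n$. Apply Lemma~\ref{lem:stab} to the game with and without the deviation of $k_n$, with $\delta=0$ and $e^k=C\1_{k=k_n}$. It shows that $\Delta_{k_n}\to0$ in probability. Thus $\sup_k\E[\Delta_k]\to0$, and (ii) follows from (i).

\medskip\noindent
(iii) The coefficients of deviator $k$ differ from $F^0(t,\tilde X^k_t,\mu^n_t,\tilde\alpha^k_t)$ by at most $C\Delta_k$. By (ii), we may use the latter in~\eqref{eq:approxFP}. The entries of the deviators are the births in the game, which are described by~\eqref{eq:births}. We pass to the limit using~\eqref{eq:cont}, for a countable determining family of test functions, and obtain $\tilde q\in\Sc(q)$ a.s.

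For the costs, fix $R>0$ and a compact set $S\subset\Mc(\R^d)$, and let
\[
 \omega(t,\lambda):=\sup\big\{|f(t,x,\mu,a)-f(t,x,\mu',a)|;\ |x|\le R,\ \mu\in S,\ \dd(\mu,\mu')<\lambda,\ a\in A\big\}.
\]
By compactness and dominated convergence, $\int_0^T\omega(t,\lambda)\,dt\to0$ as $\lambda\to0$. The analogous modulus of $g$ tends to $0$ as well. For fixed $\lambda<1$, the agents with $\Delta_k\ge\lambda$ make a vanishing contribution to the average cost, by (ii). By Lemma~\ref{lem:pop}, the contributions of $\{|x|>R\}$ and of the event that $\mu^n$ leaves $S$ are small for suitable $R$ and $S$, uniformly in $n$. Hence
\[
 \frac1n\sum_kJ^n_k(\tilde\alpha^k,\bar\alpha^{n,-k})-\E[\Jc(q^n,\tilde q^n)]\longrightarrow0 .
\]
The masses are uniformly integrable, so $\E[\Jc(q^n,\tilde q^n)]\to\E[\Jc(q,\tilde q)]$. The assertions about $q$ are the special case $\tilde\alpha^k=\alpha^k$, in which $\tilde q^n=q^n$. \qed

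\section{Uniqueness}\label{sec:unique}

We now examine the Lasry--Lions condition. Section~\ref{sec:mono} shows that it gives uniqueness for any death rate, provided that the birth rate depends on time only. Section~\ref{sec:counter} shows that no Lipschitz dependence of the birth rate on the state can be allowed.

\subsection{Birth Rates Depending on Time}\label{sec:mono}

A function $u(x,\mu)$ is \emph{monotone} if $\langle\mu-\mu',u(\cdot,\mu)-u(\cdot,\mu')\rangle\ge0$ for all $\mu,\mu'\in\Mc(\R^d)$. It is \emph{strictly monotone} if equality forces $\mu=\mu'$. A bounded, continuous and strictly monotone example is $\sum_r2^{-r}\phi_r(x)\arctan\langle\mu,\phi_r\rangle$, where the $\phi_r$ are continuous, bounded by $1$, and separate finite measures.

\begin{Assumption}\label{ass:M}
The functions $b,\sigma,\gamma,\beta$ do not depend on $\mu$, and $f=f_1(t,x,a)+f_2(t,x,\mu)$ with $f_1,f_2$ bounded. Each $f_2(t,\cdot,\cdot)$ is strictly monotone, and $g$ is monotone.
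\end{Assumption}

\begin{Theorem}\label{thm:unique}
Let Assumptions~\ref{ass:E} and~\ref{ass:M} hold, and let $\beta$ depend on $t$ only. Then all relaxed solutions have the same flow $\mu^*$, and $\mu=\mu^*$ a.s.\ under every weak solution. If Assumption~\ref{ass:L} also holds, then $\sup_t\dd(\mu^n_t,\mu^*_t)\to0$ in probability for any profiles satisfying~\eqref{eq:mean}.
\end{Theorem}

\begin{proof}
Let $q^*$ be the occupation measure of a relaxed solution, and $\bP$ a weak solution. Put $\kappa_t:=\exp(-\int_0^t\beta(s)\,ds)\le1$, and write $\kappa q$ for the measure $\kappa_t\,q(dt,dx,da)$, with flow $\kappa_t\mu_t$. The set $\Sc_0:=\FP(F^0,0)$ does not depend on the environment. By the product rule, $q\in\Sc(q)$ implies $\kappa q\in\Sc_0$. By linearity, the nonnegative measure $\check q+(1-\kappa)q$ then lies in $\Sc(q)$ for every $\check q\in\Sc_0$.

In particular, $\Psi(q):=\kappa q^*+(1-\kappa)q$ is a competitor for $\bP$. Likewise $\kappa q+(1-\kappa)q^*\in\Sc(q^*)$ for $\bP$-a.e.\ $q$. The optimality of $\bP$ and of $\delta_{q^*}$ gives
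\[
 \bE\big[\Jc(q,\kappa q)-\Jc(q,\kappa q^*)\big]\le0,\qquad \Jc(q^*,\kappa q^*)-\Jc(q^*,\kappa q)\le0\quad\bP\text{-a.s.}
\]
When we add these inequalities, the terms in $f_1$ cancel and
\[
 \bE\Big[\int_0^T\kappa_t\big\langle\mu_t-\mu^*_t,f_2(t,\cdot,\mu_t)-f_2(t,\cdot,\mu_t^*)\big\rangle\,dt+\kappa_T\big\langle\mu_T-\mu^*_T,g(\cdot,\mu_T)-g(\cdot,\mu^*_T)\big\rangle\Big]\le0 .
\]
Strict monotonicity and the continuity of the flows give $\mu=\mu^*$ a.s. The other assertions follow from Theorems~\ref{thm:exist} and~\ref{thm:limit}.
\end{proof}

\subsection{Birth Rates Depending on the State}\label{sec:counter}

When $\beta$ depends on $x$, the actions of the agents affect the number of births. An individual agent ignores this effect, while the monotonicity condition is sensitive to it. The example below exploits this. It uses two extreme drifts, as do the nonmonotone examples of Bardi and Fischer~\cite{BF}.

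\begin{Theorem}\label{thm:nonunique}
Let $T>0$, and let $\beta:\R^d\to\R_+$ be bounded, Lipschitz and nonconstant. There are $x_0,e\in\R^d$ for which the model
\[
 A=[0,1],\quad m_0=\delta_{x_0},\quad b=ae,\quad\sigma=\sqrt2\,I,\quad\gamma=\sup\beta,\quad p_2=1-p_0=\frac{\beta}{2\gamma},
\]
whose birth rate is $\beta$, has the following property. For every running cost $f$ as in Assumption~\ref{ass:E}, there is a bounded, Lipschitz and monotone $g$ such that two relaxed solutions have different terminal masses.
\end{Theorem}

With a suitable $f$, Assumptions~\ref{ass:E}, \ref{ass:L} and~\ref{ass:M} all hold in this model. By Theorem~\ref{thm:limit}, both solutions are limits of approximate Nash equilibria.

\begin{proof}
(i) Let $\Phi_x(e):=\E[\exp\int_0^T\beta(x+te+\sqrt2W_t)\,dt]$. We claim that $\Phi_{x_0}(e)\ne\Phi_{x_0}(0)$ for some $x_0$ and $e$. Let $H_\beta$ and $H_0$ be the kernels of $e^{T(\Delta+\beta)}$ and $e^{T\Delta}$. They are positive, continuous and symmetric, and their ratio is bounded. By the Girsanov and Feynman--Kac formulas,
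\[
 \Phi_x(e)=\frac{\int H_\beta(x,y)\exp(e\cdot y/2)\,dy}{\int H_0(x,y)\exp(e\cdot y/2)\,dy}.
\]
If the claim fails, uniqueness of Laplace transforms gives $H_\beta(x,y)=\Phi_x(0)H_0(x,y)$ for all $x,y$. By symmetry, $\Phi_x(0)$ is a constant $c$. Then $e^{T(\Delta+\beta)}=c\,e^{T\Delta}$ on $L^2(\R^d)$. Taking logarithms of these self-adjoint operators gives $\beta=T^{-1}\log c$, a contradiction.

\medskip\noindent
(ii) Fix such $x_0$ and $e$, and let $u(x):=\arctan(e\cdot x)$. Under any rule from $(s,x)$,
\[
 X_T=x+e\int_s^T\!\!\int_Aa\,d\Lambda+\sqrt2\,(W_T-W_s)
\]
for a Brownian motion $W$, and $\Gamma_{s,T}$ is deterministic. Suppose that the running cost is zero. A rule is then optimal for the terminal cost $u$ only if $a=0$ a.e.\ after time $s$, and for $-u$ only if $a=1$ a.e.\ after time $s$. So the solutions of these two games are branching Brownian motions with drifts $0$ and $e$. Their terminal masses are $e^{-\gamma T}\Phi_{x_0}(0)$ and $e^{-\gamma T}\Phi_{x_0}(e)$, which differ.

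For $\lambda>0$, Theorem~\ref{thm:exist} gives solutions $q^\pm\in\Kc$ of the games with costs $(f,\pm\lambda u)$, or equivalently $(f/\lambda,\pm u)$. The set $\Kc$ does not depend on the costs, and the term $f/\lambda$ changes $v$ and $\Jc$ by $O(1/\lambda)$. By condition (c) of Theorem~\ref{thm:exist}, the limit points of $q^\pm$ as $\lambda\to\infty$ solve the games with costs $(0,\pm u)$. We can therefore fix $\lambda$ such that $|\mu^+_T|\neq|\mu^-_T|$.

\medskip\noindent
(iii) Since these masses differ, there is $c\in\R$ such that $\phi:=2\lambda u+c$ satisfies $\langle\mu^+_T,\phi\rangle>\langle\mu^-_T,\phi\rangle$. Let $\vartheta:\R\to[0,1]$ be Lipschitz and nondecreasing, equal to $0$ at $\langle\mu^-_T,\phi\rangle$ and to $1$ at $\langle\mu^+_T,\phi\rangle$. Define
\[
 g(x,\mu):=-\lambda u(x)+\phi(x)\,\vartheta(\langle\mu,\phi\rangle).
\]
This function is bounded and Lipschitz, and it is monotone because $\vartheta$ is nondecreasing. We have $g(\cdot,\mu^-_T)=-\lambda u$, so $q^-$ solves the game with costs $(f,g)$. We also have $g(\cdot,\mu^+_T)=\lambda u+c$. As $\gamma$ is constant, \eqref{eq:S} with $\varphi=1$ shows that all elements of $\Sc(q^+)$ have the same terminal mass. The constant $c$ thus does not affect the minimization over $\Sc(q^+)$, and $q^+$ is a solution too.
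\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:track}}\label{app}

Constants $C$ depend only on $T$, $\Theta$ and $\sup_t|\nu_t|$, and constants $C_\delta$ may also depend on $\delta$. We identify densities with measures. Testing~\eqref{eq:FP} with $1$ shows that $t\mapsto|\tilde\mu_t|$ is Lipschitz and that $e^{-\bar\gamma T}\le|\tilde\mu_t|\le C$. The derivatives of $\rho_\delta$ of order at most four are bounded by $C_\delta\rho_\delta$, and $|D\log\rho_\delta|\le1/\delta$. Write $\rho^x:=\rho_\delta(x-\cdot)$, and choose $c_\delta$ such that $|\Ac^\theta\rho^x|\le c_\delta\rho^x$ for all $\theta\in\Theta$ and all $x$.

\medskip\noindent
(i) \emph{The policy.} Let $u_t(x):=\langle\tilde\mu_t,\rho^x\rangle>0$ and $w_j:=u_{t_{j-1}}+\iota(I_j)$. For $t\in I_j$, \eqref{eq:FP} gives
\begin{equation}\label{eq:u}
 u_t(x)=u_{t_{j-1}}(x)+\iota((t_{j-1},t])(x)+\int_{t_{j-1}<s\le t}\Ac^{G(s,y,a)}\rho^x(y)\,\tilde q(ds,dy,da).
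\end{equation}
By Gr\"onwall's lemma, $u_t\le e^{c_\delta h}w_j$ for $t\in I_j$. Hence the measure
\[
 \pi^\circ_j(x):=\frac{e^{-c_\delta h}}{h\,w_j(x)}\int_{s\in I_j}\rho^x(y)\,\delta_{(G(s,y,a),a)}\;\tilde q(ds,dy,da)
\]
on $\Theta\x A$ has mass at most one. We set $\pi_j(x):=\pi_j^\circ(x)+(1-|\pi^\circ_j(x)|)\,\delta_o$. The logarithmic gradient of $x\mapsto\rho^x(y)/w_j(x)$ is bounded by $2/\delta$. So $\pi^\circ_j$ is $2/\delta$-Lipschitz in total variation, and $\pi_j\in\Pi_\delta$. The formula is measurable in the data and involves only their restrictions to $[0,t_j]$. Every mark is either idle or a value of $G$ paired with an action, so the policy is sterile when $G$ is.

\medskip\noindent
(ii) \emph{The grid times.} We show that $\|\eta_j-w_j\|_{TV}\le C_\delta h$ for all $j$. Define an operator $M_j$ on finite signed measures by
\[
 \langle\eta M_j,\varphi\rangle:=\int P^\theta_h\varphi(y)\,\pi_j(y;d\theta,da)\,\eta(dy).
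\]
Its norm in total variation is at most $e^{\bar\beta h}$. The operators $P^\theta_h$ commute with translations, and $P^0_h$ is the identity. So $w_jM_j$ has density
\[
 w_j(x)+\frac{e^{-c_\delta h}}h\int_{s\in I_j}\big(P_h^{G(s,y,a)}\rho^x-\rho^x\big)(y)\,\tilde q(ds,dy,da).
\]
We have $P^\theta_h-\mathrm{Id}-h\Ac^\theta=\int_0^h(h-r)P^\theta_r(\Ac^\theta)^2\,dr$. Applied to $\rho^x$ and evaluated at $y$, this has norm at most $C_\delta h^2$ in $L^1(dx)$, uniformly in $(\theta,y)$. Moreover $\tilde q$ gives mass at most $Ch$ to $\{s\in I_j\}$. Comparing with~\eqref{eq:u} at $t=t_j$, we get
\[
 \|w_jM_j-u_{t_j}\|_{TV}\le C_\delta h^2 .
\]
Now $\eta_{j+1}=\eta_jM_j+\iota(I_{j+1})$ and $w_{j+1}=u_{t_j}+\iota(I_{j+1})$. Therefore
\[
 \|\eta_{j+1}-w_{j+1}\|_{TV}\le e^{\bar\beta h}\|\eta_j-w_j\|_{TV}+C_\delta h^2 .
\]
Since $\eta_1=w_1$, the claim follows.

\medskip\noindent
(iii) \emph{The first error term.} Let $t\in I_{j+1}$ with $j\ge1$. Sample $(s,y,a)$ from $h^{-1}\1_{s\in I_j}\,\tilde q$, take $\xi$ and $W$ independent, and put
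\[
 \theta:=G(s,y,a),\qquad\zeta:=\delta\xi+b^\theta(t-t_j)+\sigma^\theta W_{t-t_j}.
\]
Let $\Xi'_t$ be the image measure of $(y+\zeta,\theta,a)$. We pass from~\eqref{eq:rec} to $\Xi'_t$ by replacing $\eta_j$ with $w_j$, dropping the idle particles, and replacing the exponential factors by $1$. The idle mass is $|w_j|-e^{-c_\delta h}h^{-1}\int_{I_j}|\tilde\mu_s|\,ds+|\iota((t_j,t])|\le C_\delta h$. Hence
\begin{equation}\label{eq:TV}
 \|\Xi_t-\Xi'_t\|_{TV}\le C_\delta h .
\end{equation}
Uniformly in $\theta$, we have $\E|\zeta|\le C(\delta+\sqrt h)$. Also $|t-s|\le2h$, and $\tilde\mu$ is uniformly continuous. For $t\le t_1$, the spatial marginal of $\Xi_t$ is within $\dd$-distance $C(\delta+h)$ of $m_0$. The first and last intervals carry occupation mass $O(h)$. Altogether,
\[
 \limsup_{h\to0}\DD(\Xi^A,\tilde q)\le C\delta .
\]

\noindent
(iv) \emph{The second error term.} By~\eqref{eq:TV}, this term is at most
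\[
 C_\delta h+\sum_j\frac1h\int_{I_{j+1}}\int_{s\in I_j}\E\big|G(s,y,a)-G(t,y+\zeta,a)\big|^2\,\tilde q(ds,dy,da)\,dt .
\]
Let $\|\cdot\|_R$ be the supremum norm on $\{|y|\le R+1\}\x A$, and let $\omega_R(t,\cdot)$ be the modulus of continuity in $y$ of $G(t,\cdot)$ on this set. Since $G$ is bounded, for $\lambda\in(0,1)$ the sum is at most
\[
 C\Big(\sup_s\tilde\mu_s(|y|>R)+\frac{\delta+\sqrt h}{\lambda}+\int_0^T\omega_R(t,\lambda)\,dt+\frac1h\iint_{|t-s|\le2h}\|G(t,\cdot)-G(s,\cdot)\|_R\,ds\,dt\Big).
\]
The map $t\mapsto G(t,\cdot)$ is Bochner integrable for $\|\cdot\|_R$. The last term therefore vanishes as $h\to0$, by continuity of translations in $L^1$. We let $h\to0$, $\delta\to0$, $\lambda\to0$ and $R\to\infty$, in this order. The third term then vanishes by dominated convergence, and the first by tightness of the continuous flow $\tilde\mu$. \qed

\end{document}
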